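# The Worst-Case Rate of iSPALM under a Global Error Bound and Blockwise Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertrich and Steidl proved that inertial stochastic PALM (iSPALM) converges linearly under a global error bound if the smooth part of the objective has a jointly Lipschitz gradient. We determine what remains when each partial gradient is only $L$-Lipschitz in its own block. We consider two blocks, nonnegative smooth and nonsmooth parts, and an error bound with constant $\mu$.

Let $\gamma_*=2\pi/(\mu L)$. With an inertial variance-reduced estimator and a step size condition, the expected error after $k$ iterations is $O(\exp(-\sqrt{\gamma k}))$ for every $\gamma<\gamma_*$. Examples in the plane show that this fails for every $\gamma>\gamma_*$, with or without inertia. If the dimension is unrestricted, no randomized algorithm has a linear rate on this class: asymptotically, each needs at least half as many gradient evaluations as PALM in the worst case.

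## 1 Introduction

The algorithm PALM of Bolte, Sabach and Teboulle [2] minimizes
$$F(x_1,x_2)=H(x_1,x_2)+f(x_1)+g(x_2)\tag{1}$$
by alternating proximal gradient steps. Its step sizes depend only on the Lipschitz constants of the partial gradients of $H$ in their own blocks. Pock and Sabach [12] added inertia (iPALM), and Driggs et al. [5] added variance-reduced gradient estimators (SPRING). Hertrich and Steidl [6] combined both in iSPALM. They proved linear convergence in expectation under the global error bound
$$F(x)-\inf F\le\mu\operatorname{dist}(0,\partial F(x))^2.\tag{2}$$

Their theorem needs a global Lipschitz constant for the full gradient. For their Student-$t$ mixture model, however, global Lipschitz continuity is verified only block by block [6, Lemma 6.2]. This raises the question whether the joint constant can be removed from the theorem.

In two special cases it can. For $f=g=0$, greedy block methods converge linearly with block constants alone [7, 10]. For convex $H$, blockwise Lipschitz continuity implies joint Lipschitz continuity [9]. For nonconvex composite problems, the linear rate of Cai et al. [3] again uses a Lipschitz condition across the blocks. The known lower bounds under (2), due to Yue, Fang and Lin [15] and, for finite sums, to Peng, Tang and Jia [11], concern jointly smooth functions and are proportional to $\log(1/\varepsilon)$. We know of no earlier result that rules out a linear rate in the blockwise setting.

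In this paper, we rule it out and find the rate that replaces it. Let $H,f,g\ge0$, let both block constants be at most $L$, let (2) hold, and bound the initial value. As the accuracy $\varepsilon$ tends to zero, put
$$n(\varepsilon)=\frac{\mu L}{2\pi}\log^2\frac1\varepsilon .$$

1. Under Assumption 3.1 on the parameters and the estimator, iSPALM reaches the expected error $\varepsilon$ within $(1+o(1))\,n(\varepsilon)$ iterations. Here $f$ and $g$ may be nonconvex.
2. In the worst case, $(1-o(1))\,n(\varepsilon)$ iterations are necessary. This holds already for two scalar blocks, convex $f,g$ and exact gradients, for all bounded proximal parameters and all inertial parameters in $[0,1]$.
3. In unrestricted dimension, every randomized algorithm needs $(1-o(1))\,n(\varepsilon)$ evaluations of $H$ and its derivatives, even if $f,g$ are convex and known.

PALM uses two evaluations per iteration, so it is asymptotically optimal up to a factor of two.

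Several ideas come from earlier work. That separate smoothness implies joint smoothness up to a logarithm is a classical phenomenon going back to Bernstein, see [8], and $xy\log(x^2+y^2)$ is the standard example. We need a dimension-free version with the sharp leading constant. Lemma 5.1 refines the penalization argument used for error bounds, see [1]. Hiding a chain of coordinates by randomization follows [4, 14], and chains with decreasing weights appear in [11, 15].

Section 2 defines the problem class, and Section 3 recalls iSPALM. Section 4 quantifies how strongly two blocks can be coupled. The upper bound is proved in Section 5 and the two lower bounds in Section 6. Section 7 lists open questions. Two technical proofs are given in the appendices.

## 2 Preliminaries

Throughout, $H\colon\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$ is continuously differentiable, and $f,g$ are proper and lower semicontinuous. We write $G=F-\inf F$, $t_+=\max(t,0)$ and $\log_+t=(\log t)_+$. The symbol $\partial$ denotes the limiting subdifferential.

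We use two standard facts. First, by [13, Exercise 8.8 and Proposition 10.5],
$$\partial F=\partial_1F\times\partial_2F,\qquad \partial_1F=\nabla_1H+\partial f,\quad \partial_2F=\nabla_2H+\partial g.$$
Second, let $p$ be proper and lower semicontinuous, and let $W$ be locally Lipschitz. Then $0\in\partial p(u)+\partial W(u)$ at every local minimizer $u\in\operatorname{dom}p$ of $p+W$ [13, Theorem 10.1 and Exercise 10.10].

**Definition 2.1 (Problem Class).** Let $L,\mu,\Delta>0$. The class $\mathcal P(L,\mu,\Delta)$ consists of all pairs $(F,x^0)$, with $F$ as in (1) and arbitrary $d_1,d_2$, such that

1. $H$ is *blockwise $L$-smooth*, that is, all maps $\nabla_1H(\cdot,x_2)$ and $\nabla_2H(x_1,\cdot)$ are $L$-Lipschitz;
2. $H,f,g\ge0$ and $F(x^0)\le\Delta$;
3. the error bound (2) holds on $\operatorname{dom}F$.

Replacing $F$ by $\Delta F(\sqrt{L/\Delta}\,\cdot)$ maps $\mathcal P(1,\mu L,1)$ onto $\mathcal P(L,\mu,\Delta)$. The constant
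$$\gamma_*=\frac{2\pi}{\mu L}$$
is invariant under this scaling.

## 3 PALM, iPALM and iSPALM

Let $\operatorname{prox}^f_\tau(v)$ be the set of minimizers of $f+\frac\tau2\|\cdot-v\|^2$, and let $\tilde\nabla$ be a gradient estimator. Starting from $x^{-2}=x^{-1}=x^0$, iSPALM computes
$$
\begin{aligned}
y_i^k&=x_i^k+\alpha_i^k(x_i^k-x_i^{k-1}),\qquad z_i^k=x_i^k+\beta_i^k(x_i^k-x_i^{k-1}),\qquad i=1,2,\\
x_1^{k+1}&\in\operatorname{prox}^f_{\tau_1^k}\big(y_1^k-\tilde\nabla_1H(z_1^k,x_2^k)/\tau_1^k\big),\\
x_2^{k+1}&\in\operatorname{prox}^g_{\tau_2^k}\big(y_2^k-\tilde\nabla_2H(x_1^{k+1},z_2^k)/\tau_2^k\big).
\end{aligned}
$$
With exact gradients this is iPALM. If in addition $\alpha_i^k=\beta_i^k=0$, it is PALM.

Let $\epsilon_{2k}$ and $\epsilon_{2k+1}$ be the norms of the errors of the two gradient estimates in iteration $k$, and put
$$Z_k=\sum_{l=k-2}^k\mathbb E\|x^{l+1}-x^l\|^2.$$

**Assumption 3.1 (Estimator and Parameters).**

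1. All $Z_k$ are finite. There are $\rho\in(0,1]$ and finite numbers $V_1,V_\Upsilon,\Upsilon_k\ge0$ such that, for $k\ge0$,
$$\mathbb E(\epsilon_{2k}^2+\epsilon_{2k+1}^2)\le\Upsilon_k+V_1Z_k,\qquad \Upsilon_{k+1}\le(1-\rho)\Upsilon_k+V_\Upsilon Z_k.$$
2. We have $\alpha_i^k,\beta_i^k\in[0,1]$, $\tau_-\le\tau_i^k\le\tau_+$ and $\tau_i^k\alpha_i^k+L\beta_i^k\le a$, where
$$\tau_->L+2a+2\sqrt{3V},\qquad V=V_1+V_\Upsilon/\rho.$$

Part 1 consists of the two inequalities that define an inertial variance-reduced estimator in [6], taken in expectation. For exact gradients it holds with $V_1=V_\Upsilon=\Upsilon_k=0$. For PALM, part 2 reduces to the usual condition $\tau_->L$.

The SARAH estimator used in [6] is exact when all summands of $H$ coincide. Lower bounds for iPALM therefore apply to iSPALM with SARAH as well.

## 4 Coupling of the Blocks

The first lemma bounds the effect of one block on the gradient in the other. Its proof is given in Appendix A.

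**Lemma 4.1 (Modulus of the Partial Gradients).** Let $H\ge0$ be blockwise $L$-smooth. Then, for all $x$ and $u\neq0$,
$$\|\nabla_2H(x_1+u,x_2)-\nabla_2H(x)\|\le L\|u\|\Big(4+\log_+\frac{\sqrt{H(x)/L}}{\|u\|}\Big).$$

Both lower bounds are built from the following functions.

**Lemma 4.2 (Extremal Couplings).** Let $\psi$ be locally Lipschitz on $(0,\infty)$, with $0\le\psi(r)\le\log_+(R/r)$ and $|\psi'(r)|\le1/r$ almost everywhere. Then
$$Q_\psi(x,y)=\int_0^x\!\!\int_0^y\psi\big(\max(|s|,|t|)\big)\,dt\,ds$$
is symmetric, continuously differentiable and blockwise $1$-smooth. Moreover, $|Q_\psi|\le R^2/2$ and $|\partial_xQ_\psi|\le R$.

*Proof.* The derivative $\partial_xQ_\psi(x,y)=\int_0^y\psi(\max(|x|,|t|))\,dt$ is continuous by dominated convergence. It is locally Lipschitz in $x\ne0$, and its $x$-derivative has modulus $|\psi'(|x|)|\min(|x|,|y|)\le1$ almost everywhere. The two bounds follow from $\int_0^R2r\log(R/r)\,dr=R^2/2$ and $\int_0^R\log(R/r)\,dr=R$. ∎

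For $\psi(r)=\log_+(1/r)$ and $0<u\le1$, we have $\partial_yQ_\psi(u,0)=u(1+\log(1/u))$. So the factor in front of the logarithm in Lemma 4.1 is sharp.

## 5 Convergence Analysis of iSPALM

Suppose that the second block is stationary and that the error bound forces a slope of at least $\sigma$. If the coupling has strength $K$, moving the first block by $t$ creates a slope of at most $Kt$ in the second. The first block therefore keeps the slope $\sqrt{\sigma^2-K^2t^2}$, and the available decrease is the area under this curve. The next lemma makes this precise.

**Lemma 5.1 (Decrease within One Block).** Let $F$ be as in Definition 2.1, let $0<G(x)<\infty$, and let $\xi\in\partial_2F(x)$. Put $\sigma=\sqrt{G(x)/\mu}$. Suppose that $K>0$ and $r=\sigma/K$ satisfy
$$K\ge L\Big(4+\log_+\frac{\sqrt{H(x)/L}}r\Big).\tag{3}$$
Then some $u$ with $\|u\|\le r$ satisfies
$$F(x)-F(x_1+u,x_2)\ge\frac{\pi\,G(x)}{4\mu K}-2r\delta,\qquad \delta=\|\xi\|+Lr+\frac r\mu.$$
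The same holds with the blocks exchanged.

*Proof.* If $\delta\ge\sigma$, take $u=0$. Otherwise, put $\sigma'=\sigma-\delta$, $r'=\sigma'/K$ and
$$W(t)=\int_0^t\sqrt{\sigma'^2-K^2s^2}\,ds.$$
Let $u$ minimize $F(x_1+u,x_2)+W(\|u\|)$ over $\|u\|\le r'$. Put $t=\|u\|$ and $\Gamma=F(x)-F(x_1+u,x_2)$. Comparison with $0$ gives $\Gamma\ge W(t)$.

If $t=r'$, then $\Gamma\ge\pi\sigma'^2/(4K)\ge\pi\sigma^2/(4K)-2r\delta$, as claimed.

If $t<r'$, then $\partial_1F(x_1+u,x_2)$ contains a vector of norm at most $\sqrt{\sigma'^2-K^2t^2}$. By Lemma 4.1, (3) and $t\log(r/t)\le r$, the set $\partial_2F(x_1+u,x_2)$ contains a vector of norm at most $Kt+Lr+\|\xi\|$. Hence
$$\operatorname{dist}\big(0,\partial F(x_1+u,x_2)\big)\le\sigma'+Lr+\|\xi\|=\sigma-r/\mu.$$
Now (2) gives $G(x)-\Gamma\le\mu\sigma(\sigma-r/\mu)=G(x)-\sigma r$. Thus $\Gamma\ge\sigma^2/K$, which is more than claimed. ∎

**Theorem 5.2 (Convergence of iSPALM).** Let $(F,x^0)\in\mathcal P(L,\mu,\Delta)$, and let Assumption 3.1 hold. Then, for every $0<\gamma<\gamma_*$,
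$$\mathbb E\,G(x^k)\le C\exp(-\sqrt{\gamma k}),\qquad k\ge0.$$
The constant $C$ depends only on $\gamma,L,\mu,\Delta,\tau_\pm,a,V_1,V_\Upsilon,\rho$ and $\Upsilon_0$.

*Proof.* **1. One half-step.** Put $w^{2k}=x^k$ and $w^{2k+1}=(x_1^{k+1},x_2^k)$. Write $G_j=G(w^j)$ and $s_j=\|w^{j+1}-w^j\|$, with $s_j=0$ for $j<0$.

Consider $j=2k$; the odd case is symmetric. The step $x_1^{k+1}-x_1^k$ minimizes
$$u\mapsto f(x_1^k+u)+\langle\nabla_1H(x^k)+v,u\rangle+\tfrac{\tau_1^k}2\|u\|^2,$$
where
$$v=\tilde\nabla_1H(z_1^k,x_2^k)-\nabla_1H(x^k)-\tau_1^k\alpha_1^k(x_1^k-x_1^{k-1}).$$
We have $\|v\|\le b_j:=as_{j-2}+\epsilon_j$. Blockwise smoothness gives, for every $u$,
$$G_{j+1}+\tfrac{\tau_--L}2s_j^2-b_js_j\le G(x_1^k+u,x_2^k)+b_j\|u\|+\tfrac{\tau_++L}2\|u\|^2.\tag{4}$$
By the optimality condition, the block just updated has a subgradient at $w^{j+1}$ of norm at most
$$b_j+(\tau_++L)s_j.\tag{5}$$

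**2. Choice of $u$.** For large $\lambda$, put $K=L(\lambda/2+2\log\lambda)$. Suppose that $G_j\ge e^{-\lambda}$. Since $H(w^j)\le\Delta+G_j$, the radius $r=\sqrt{G_j/\mu}/K$ satisfies
$$\frac{\sqrt{H(w^j)/L}}r\le K\sqrt{\mu(1+\Delta)/L}\;e^{\lambda/2}.$$
So (3) holds once $\lambda$ exceeds a constant.

For $j\ge1$, apply Lemma 5.1 with the subgradient (5) from the preceding half-step, and insert the resulting $u$ in (4). For any fixed $\eta>0$, Young's inequality and $r^2=G_j/(\mu K^2)$ yield
$$G_{j+1}+\tfrac{\tau_--L}2s_j^2-b_js_j\le G_j-\theta(\lambda)\,(G_j-e^{-\lambda})+\eta\,(b_j^2+b_{j-1}^2+s_{j-1}^2),\tag{6}$$
where
$$\theta(\lambda)=\frac\pi{4\mu K}-\frac{C_\eta}{K^2}\sim\frac{\gamma_*}{4\lambda}\qquad(\lambda\to\infty).$$
For large $\lambda$ we have $0<\theta(\lambda)<1$. Then (6) also holds when $G_j<e^{-\lambda}$, by (4) with $u=0$.

**3. Summation.** Put $A=a+\sqrt{3V}$, and fix $\eta$ with
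$$A+\eta(3A^2+2)<\tfrac{\tau_--L}2.\tag{7}$$
Choose $c\in(\gamma/2,\gamma_*/2)$, and put $\lambda_j=\sqrt{c(j+j_0)}$ and $\omega_j=e^{\lambda_j}$. For large $j_0$,
$$\lambda_{j+1}-\lambda_j\le\frac c{2\lambda_j}\le\theta(\lambda_j),\qquad\text{so}\qquad \omega_{j+1}\big(1-\theta(\lambda_j)\big)\le\omega_j.$$
Moreover, $q=\sup_j\omega_{j+1}/\omega_j$ tends to $1$ as $j_0\to\infty$. We may assume $q\le2$.

Let $\mathcal S,\mathcal B,\mathcal E$ be the sums over $0\le j<2k$ of $\mathbb Es_j^2$, $\mathbb Eb_j^2$, $\mathbb E\epsilon_j^2$, each weighted by $\omega_{j+1}$. Sum (6), taken with $\lambda=\lambda_j$, using the same weights. For $j=0$, use (4) with $u=0$ instead. By the Cauchy–Schwarz inequality,
$$\omega_{2k}\,\mathbb EG_{2k}\le\omega_1\Delta+4k+\Big[-\tfrac{\tau_--L}2\mathcal S+\sqrt{\mathcal B\mathcal S}+\eta(3\mathcal B+2\mathcal S)\Big].\tag{8}$$

To bound the bracket, put $\mathcal Z=\sum_{l<k}\omega_{2l+2}Z_l$ and $\mathcal U=\sum_{l<k}\omega_{2l+2}\Upsilon_l$. Then $\mathcal Z\le3q^5\mathcal S$, and Assumption 3.1 gives
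$$\mathcal E\le\mathcal U+V_1\mathcal Z,\qquad \mathcal U\le\omega_2\Upsilon_0+q^2\big((1-\rho)\mathcal U+V_\Upsilon\mathcal Z\big).$$
For $q$ close to $1$, Minkowski's inequality therefore yields
$$\sqrt{\mathcal B}\le aq\sqrt{\mathcal S}+\sqrt{\mathcal E}\le A_q\sqrt{\mathcal S}+C',$$
where $C'$ is independent of $k$ and $A_q\to A$ as $q\to1$.

Fix $j_0$ so large that (7) holds with $A_q$ in place of $A$. The bracket in (8) is then at most a quadratic polynomial in $\sqrt{\mathcal S}$ with negative leading coefficient. Hence it is bounded above independently of $k$. We obtain $\mathbb EG(x^k)\le C''(1+k)\exp(-\sqrt{2ck})$, and the claim follows from $2c>\gamma$. ∎

## 6 Lower Bounds

By scaling, we assume $L=\Delta=1$ in all constructions. We first fix a small $\eta\in(0,1/4)$ and then a large starting index $j_0$. The notation $O(\eta)$ stands for a quantity bounded by an absolute constant times $\eta$ once $j_0$ is large enough.

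Both constructions use the function $\chi(s)=1-\sqrt{1-s^2}$ on $[0,1]$.

**Lemma 6.1.** For all $s,t\in[0,1]$,
$$\big(t+\sqrt{1-s^2}\big)^2+\big(s-\chi(t)\big)_+^2\ge1.$$

*Proof.* The first term is at least $t^2+1-s^2$. If $s\le\chi(t)$, this suffices, because $\chi(t)\le t$. Otherwise, the identity $t^2+\chi(t)^2=2\chi(t)$ shows that the sum is at least $1+2\chi(t)(1-s)$. ∎

### 6.1 An Example in the Plane

**Theorem 6.2 (Sharpness of the Rate).** For every $\gamma>\gamma_*$ there is a function $F$ on $\mathbb R\times\mathbb R$, with convex $f$ and $g$, that has the following property. For every $\tau_+>0$ there are $c_1,c_2>0$ and a point $x^0$ with $(F,x^0)\in\mathcal P(L,\mu,\Delta)$ such that iPALM satisfies
$$c_1\exp(-\sqrt{\gamma k})\le G(x^k)\le c_2\exp(-\sqrt{\gamma k}),\qquad k\ge0,$$
for all choices of $\tau_i^k\in(0,\tau_+]$ and $\alpha_i^k,\beta_i^k\in[0,1]$.

*Proof.* **1. Construction.** Let $\psi(r)=\log_+(1/r)$ and $H=\frac12-Q_\psi\ge0$. Put
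$$P(x,y)=\int_0^y\psi\big(\max(|x|,|t|)\big)\,dt,$$
so that $\nabla H(x,y)=-(P(x,y),P(y,x))$. The function $P$ is $1$-Lipschitz in its first argument. On the positive quadrant it is nonnegative and nonincreasing in that argument.

Put $c=\gamma/8$, so that $\pi/(4c)<\mu$, and define
$$K_j=\sqrt{cj},\quad t_j=e^{-K_j},\quad h_j=t_j-t_{j+2},\quad\sigma_j=K_jh_j,\quad p_j=P(t_{j+2},t_{j+1}).$$
Then $h_{j+1}\sim h_j=o(\sigma_j)$ and $\sigma_j\sim ct_j$. Uniformly for $x,y\in[t_{j+4},t_j]$,
$$P(x,y)=p_j+K_j(y-t_{j+1})+o(\sigma_j).\tag{9}$$

Let $j_0$ be large and even. Set $f(0)=0$ and $f=\infty$ outside $[0,t_{j_0}]$. Inside this interval, $f$ is the integral of the function given on the cells $I_j=(t_{j+2},t_j]$, for even $j\ge j_0$, by
$$f'(t_j-sh_j)=p_j+\sigma_j\big(\eta+(1-3\eta)\sqrt{1-s^2}\big),\qquad 0\le s<1.\tag{10}$$
At grid points, (10) is the left derivative. Define $g$ on $[0,t_{j_0+1}]$ by the same formula with odd $j$.

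The derivative (10) is positive and increasing on each cell. By (9), $p_{j+2}=p_j-\sigma_j+o(\sigma_j)$. So at $t_{j+2}$ the left derivative is at most $p_j-\eta\sigma_j$, while the right derivative equals $p_j+\eta\sigma_j$. Hence $f$ and $g$ are nonnegative and convex, and
$$[p_j-\eta\sigma_j,\,p_j+\eta\sigma_j]\subseteq\partial f(t_{j+2})\tag{11}$$
for even $j$. The same holds for $g$ and odd $j$.

**2. The iterates.** Define the corners $w^j=(t_j,t_{j+1})$ for even $j$ and $w^j=(t_{j+1},t_j)$ for odd $j$. Start at $x^0=w^{j_1}$, where $j_1\ge j_0$ is even and large in terms of $\tau_+$. We show by induction that each half-step leads from $w^j$ to $w^{j+1}$.

By symmetry, let $j$ be even. The extrapolated points $y,z$ lie in $[t_j-h_{j-2},t_j]$, hence within $2h_j$ of $t_{j+2}$. Therefore
$$\big|P(z,t_{j+1})+\tau(y-t_{j+2})-p_j\big|\le2(1+\tau_+)h_j\le\eta\sigma_j.$$
By (11), $t_{j+2}$ satisfies the optimality condition of the strongly convex proximal subproblem. This proves the induction step.

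Integrating (10) gives $F(w^j)-F(w^{j+1})=(\frac\pi4+O(\eta))\sigma_jh_j$. Since $\sigma_jh_j\sim c(t_j^2-t_{j+1}^2)$, summation yields
$$F(w^j)-F(0)=\big(\tfrac\pi4+O(\eta)\big)\,c\,t_j^2=\big(\tfrac\pi4+O(\eta)\big)\frac{\sigma_j^2}c.\tag{12}$$

**3. A lower bound for the slope.** Let $(x,y)\ne0$ lie in $\operatorname{dom}F$, and put $D=\operatorname{dist}(0,\partial F(x,y))$. Assign to $x$ its even cell index and to $y$ its odd cell index, where $0$ has index $\infty$. By symmetry, assume that $x\in I_j$ has the smaller index. Then $\delta:=t_{j+1}-y\ge0$.

Every partial subgradient is at least the corresponding left derivative. Since $f'(x)\ge p_j\ge P(x,t_{j+1})$,
$$D\ge P(x,t_{j+1})-P(x,y)\ge K_j\delta.\tag{13}$$
We claim that also
$$D\ge(1-O(\eta))\,\sigma_j.\tag{14}$$
For $\delta\ge h_{j+1}$, this follows from (13). Otherwise, write $x=t_j-sh_j$ and $y=t_{j+1}-th_{j+1}$ with $s,t\in[0,1)$. By (9) and (10), the two left partial derivatives of $F$ are
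$$\sigma_j\big(t+\sqrt{1-s^2}+O(\eta)\big)\qquad\text{and}\qquad\sigma_j\big(s-\chi(t)+O(\eta)\big).$$
Lemma 6.1 gives (14). In particular, no point other than $0$ is critical. The domain is compact, so $0$ is the minimizer.

**4. The error bound.** Let $y'\in(y,t_{j+1}]$ lie in the odd cell $I_i$. Then $g'(y')\ge p_i\ge P(y',t_{i+1})$, so
$$P(y',x)-g'(y')\le\int_{t_{i+1}}^{t_j}\log\frac1u\,du\le(K_j+1)(t_j-t_{i+1})\le(K_j+1)(\delta+2h_j).$$
The last step uses $t_i\ge y$ and the fact that the differences $t_i-t_{i+1}$ decrease.

We integrate over $y'$ and use $F(x,t_{j+1})\le F(w^j)$. Together with (12)–(14), this gives
$$G(x,y)\le G(w^j)+(K_j+1)\,\delta\,(\delta+2h_j)\le\Big(\frac\pi{4c}\big(1+O(\eta)\big)+O(K_j^{-1})\Big)D^2.$$
For small $\eta$ and large $j_0$, the right-hand side is at most $\mu D^2$.

Finally, $F(x^0)\le1$ for large $j_1$, and $x^k=w^{j_1+2k}$. By (12), $G(x^k)$ lies between constant multiples of $\exp(-2\sqrt{c(j_1+2k)})$, and hence of $\exp(-\sqrt{\gamma k})$. ∎

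**Remark 6.3.** Driggs et al. [5] state their error bound with the generalized gradient, the scaled residual of a proximal gradient step. Hertrich and Steidl use the subdifferential instead. At the corners $w^j$ with large $j$, the generalized gradient with fixed parameters has norm of order $h_j$, whereas $G(w^j)$ has order $K_j^2h_j^2$. So without a joint Lipschitz constant, (2) does not imply the error bound of [5], even for convex $f$ and $g$.

### 6.2 Arbitrary Algorithms

We now consider randomized algorithms that know $f$, $g$ and $x^0$ and access $H$ by adaptive *calls*. A call at any point $x$ returns the germ of $H$ at $x$. This includes the value, both partial gradients and all higher derivatives that exist. The output may be any point.

Let $\gamma>\gamma_*$. Choose $c$ and $\vartheta\in(0,\frac12)$ with
$$0<4c<\gamma,\qquad \frac\pi{4\vartheta c}<\mu.$$
For a budget of $N\ge1$ calls, put $T=j_0+N+1$ and define
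$$K_j=\sqrt{cj},\qquad \ell_j=\frac{e^{-K_j}}j,\qquad\sigma_j=\vartheta K_j\ell_j,\qquad m_j=\sigma_j\ell_j.$$

The variable $x$ consists of groups $X_j\in\mathbb R^d$ for $j_0<j\le T$. The odd groups form the first block and the even groups the second. Each group has one *active* coordinate $z_j=X_{j,\nu_j}$, where $\nu_j\in\{1,\dots,d\}$. We also fix the constant $z_{j_0}=\ell_{j_0}$.

Every coordinate of group $j$ carries the same convex penalty $\varphi_j$. It has domain $[0,\ell_j]$ and is given by
$$\varphi_j(0)=0,\qquad\varphi_j'(\ell_js)=\sigma_j\big(\eta+(1-3\eta)\chi(s)\big).$$
Let $f$ and $g$ be the sums of these penalties over the two blocks. They do not depend on $\nu$.

For a small $\delta>0$, let $Q_j=Q_{\psi_j}$ with
$$\psi_j(r)=\min\Big\{K_j,\ \log_+\frac1{jr},\ \log_+\frac r\delta\Big\}.$$
Then $Q_j$ vanishes on $[-\delta,\delta]^2$. Fix a smooth function $\zeta$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a large $B$, set
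$$H(x)=\zeta\big(\|x\|/B\big)\;\vartheta\sum_{j=j_0}^{T-1}\Big(\frac1{2j^2}-Q_j(z_j,z_{j+1})\Big).\tag{15}$$

**Lemma 6.4.** There are $\eta$ and $j_0$, independent of $N$, and for each $N$ there are $\delta$ and $B$, such that the following holds for all $d$ and $\nu$:

1. $(F,0)\in\mathcal P(1,\mu,1)$;
2. $G(x)\ge\eta m_T/2$ whenever $\|x\|\ge B$ or $|z_T|<\delta$.

The proof is given in Appendix B.

**Theorem 6.5 (Lower Bound for All Algorithms).** For every $\gamma>\gamma_*$ there is $c_0=c_0(\gamma,L,\mu,\Delta)>0$ with the following property. For every $N\ge1$ and every randomized algorithm making at most $N$ calls, some problem in $\mathcal P(L,\mu,\Delta)$ with convex $f,g$ forces the output $\hat x$ to satisfy
$$\mathbb E\,G(\hat x)\ge c_0\exp(-\sqrt{\gamma N}).$$
The problem and its dimension may depend on $N$.

*Proof.* We may assume that exactly $N$ calls are made. Fix the random seed of the algorithm, and draw the $\nu_j$ independently and uniformly. Let $H_n$ arise from (15) by deleting all $Q_j$ with $j\ge j_0+n$. It depends only on the $\nu_j$ with $j\le j_0+n$.

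Consider the auxiliary run in which call $n$ is answered with $H_n$, and count the output as point number $N+1$. Point number $n$ is independent of all $\nu_j$ with $j\ge j_0+n$. Call this point $x$ *good* if $\|x\|>2B$, or if $|z_j|<\delta$ for all $j\ge j_0+n$.

A vector of norm at most $2B$ has at most $4B^2/\delta^2$ entries of modulus at least $\delta$. So each point fails to be good with probability at most $4B^2/(d\delta^2)$. For $d\ge8(N+1)B^2/\delta^2$, all points are good with probability at least $\frac12$.

If point number $n$ is good, then $H=H_n$ in a neighborhood of it. So when all points are good, the auxiliary run coincides with the true run, and Lemma 6.4 gives $G(\hat x)\ge\eta m_T/2$. Averaging over the seed, we find a fixed $\nu$ with
$$\mathbb E\,G(\hat x)\ge\frac{\eta m_T}4=\frac{\eta\vartheta K_T}{4T^2}\exp(-\sqrt{4cT}).$$
The claim follows from $T=j_0+N+1$ and $4c<\gamma$. ∎

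## 7 Conclusions

The linear rate of [6, Theorem 5.6] does not extend to blockwise smooth functions. On $\mathcal P(L,\mu,\Delta)$ and under Assumption 3.1, the worst-case number of iterations of iSPALM is asymptotic to $\frac{\mu L}{2\pi}\log^2(1/\varepsilon)$. Inertia does not change the leading constant. In unrestricted dimension, the least number of calls needed by any algorithm lies asymptotically between this quantity and twice it.

We have not closed this factor of two. It arises because each coordinate in (15) shares its curvature between two couplings, while the planar example needs only one. The sharp constants for more than two blocks and for Łojasiewicz exponents other than $\frac12$ also remain open.

## A Proof of Lemma 4.1

Dividing $H$ by $L$, we may assume $L=1$. Put $r=\|u\|$, fix a unit vector $v\in\mathbb R^{d_2}$, and let $\phi(s,t)=H(x_1+su/r,\,x_2+tv)$. The function
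$$\phi_o(s,t)=\tfrac14\big(\phi(s,t)-\phi(-s,t)-\phi(s,-t)+\phi(-s,-t)\big)$$
is blockwise $1$-smooth and vanishes on both axes. Taylor's estimate from $(s,t)$ to the axes gives
$$|s\,\partial_s\phi_o-\phi_o|\le s^2/2,\qquad|t\,\partial_t\phi_o-\phi_o|\le t^2/2.$$
Hence $m(s)=\phi_o(s,s)/s^2$ satisfies $|m'(s)|\le1/s$ for $s>0$.

Let $R=\max(r,\sqrt{H(x)})$. By blockwise smoothness, the mean of the four values $\phi(\pm R,\pm R)$ is at most $H(x)+R^2$. These values are nonnegative, so $|m(R)|\le2$. Therefore
$$|m(r)|\le2+\log(R/r).$$

Now put $p(s)=(\phi(s,r)-\phi(s,-r))/(2r)$. Then $|p(s)-\partial_t\phi(s,0)|\le r/2$. Since $p'$ is $(1/r)$-Lipschitz, $|p(r)+p(-r)-2p(0)|\le r$. Finally, $p(r)-p(-r)=2r\,m(r)$. Together, these give
$$|\partial_t\phi(r,0)-\partial_t\phi(0,0)|\le r\big(|m(r)|+\tfrac32\big)\le r\big(4+\log(R/r)\big).$$
Taking the supremum over $v$ proves the lemma. ∎

## B Proof of Lemma 6.4

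We choose $\eta$, $j_0$, $\delta$ and $B$ in this order, with $\delta\le\ell_T/2$. Since $m_j=\sigma_j^2/(\vartheta K_j)$, we may assume
$$m_j\le\mu\eta^2\sigma_j^2/8\qquad(j\ge j_0).\tag{16}$$

**1. Smoothness.** Let $H_0$ be (15) without the factor $\zeta$. By Lemma 4.2 with $R=1/j$, we have $0\le H_0\le1$, and $\nabla H_0$ is bounded independently of $d$. Each active coordinate occurs in at most two terms, and each term contains at most one coordinate of each block. So $H_0$ is blockwise $2\vartheta$-smooth.

The cutoff adds $O(1/B)$ to this constant, uniformly in $d$. Hence $H$ is blockwise $1$-smooth for large $B$. Also $F(0)\le1$.

**2. The minimizer.** Let $x\in\operatorname{dom}F$ with $\|x\|<B$. Write $z_j=\ell_js_j$, with $s_{j_0}=1$ and $s_{T+1}=0$. As $\delta\to0$, the function $Q_j(y,y')$ and its gradient converge uniformly on $[0,\ell_j]^2$ to $K_jyy'$ and its gradient. Moreover, $K_{j+1}\sim K_j$ and $\ell_{j+1}\sim\ell_j$. For large $j_0$ and small $\delta$ we thus have
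$$
\begin{aligned}
\big|\partial H/\partial z_j+\sigma_j(s_{j-1}+s_{j+1})\big|&\le\eta\sigma_j,\\
\big|\vartheta Q_{j-1}(z_{j-1},z_j)-m_js_{j-1}s_j\big|&\le\eta m_j.
\end{aligned}\tag{17}
$$
Consequently, the derivative $D_j=\varphi_j'(z_j)+\partial H/\partial z_j$ satisfies
$$D_j=\sigma_j\big(\chi(s_j)-s_{j-1}-s_{j+1}+O(\eta)\big),\qquad D_j\le-\eta\sigma_j\ \text{ if }s_{j-1}=1.\tag{18}$$

Let $x^*$ have all $s_j=1$ and all inactive coordinates zero. Starting from $x$, set the inactive coordinates to zero and then raise $s_{j_0+1},\dots,s_T$ to $1$ in this order. No operation increases $F$. If $z_T<\delta$, the last one decreases $F$ by at least $\eta m_T/2$.

For $\|x\|\ge B$ we have $F(x)\ge\eta B\min_{j_0<j\le T}\sigma_j$, which exceeds $F(0)+m_T$ for large $B$. So $x^*$ is a global minimizer, and assertion 2 follows.

**3. Inactive coordinates.** Let $\xi\in\partial F(x)$. For large $B$, the entry of $\xi$ at a positive inactive coordinate of group $j$ is at least $\eta\sigma_j/2$. By (16), the penalty of this coordinate is at most $\mu/2$ times the square of that entry.

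If $\|x\|\ge B$, there are at least $B^2-T$ such coordinates. The rest of $F$ is bounded independently of $B$ and $d$, so it is at most $\mu\|\xi\|^2/2$ for large $B$. This proves (2) in that region.

If $\|x\|<B$, the inactive coordinates enter $F$ only through their penalties. It therefore remains to prove (2) when they vanish, with $\xi=(\xi_j)$ restricted to the active coordinates. Note that $\xi_j\le D_j$ if $s_j<1$, and $\xi_j\ge D_j$ if $s_j>0$.

**4. Active coordinates.** Let $x\ne x^*$, and let $j$ be the first index with $s_j<1$. If $j=T$, then $G(x)\le2m_T$ and $\|\xi\|\ge\eta\sigma_T$, so (16) gives (2).

Let $j<T$. By (18),
$$-\xi_j\ge\sigma_j\Big(s_{j+1}+\sqrt{1-s_j^2}-O(\eta)\Big).$$
If $s_{j+1}<1$, then also $-\xi_{j+1}\ge\sigma_j(s_j-\chi(s_{j+1})-O(\eta))$, and Lemma 6.1 applies. If $s_{j+1}=1$, the first estimate suffices. In both cases,
$$\|\xi\|\ge(1-O(\eta))\,\sigma_j.\tag{19}$$

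Put $\Sigma=\sum_{i=j}^Tm_i$. Since $\sigma_i^2-\sigma_{i+1}^2\sim\vartheta c\,m_i$ and $m_i=\vartheta K_i\ell_i^2$,
$$\Sigma\le\big(1+O(\eta)\big)\frac{\sigma_j^2}{\vartheta c},\qquad\sum_{i=j}^T\ell_i^2\le\frac\Sigma{\vartheta K_j}.\tag{20}$$

The function $\Phi(s)=\int_0^s\chi$ satisfies $\Phi(1)=1-\frac\pi4$. By convexity of $\chi$, also $\Phi(s)\le s\chi(s)/2$. Using (17), then $m_{i+1}\sim m_i$, and then (18), we get
$$
\begin{aligned}
G(x)&=\sum_{i=j}^Tm_i\Big(\Phi(s_i)-s_{i-1}s_i+\frac\pi4+O(\eta)\Big)\\
&\le\Big(\frac\pi4+O(\eta)\Big)\Sigma+\frac12\sum_{i=j}^Tm_is_i\big(\chi(s_i)-s_{i-1}-s_{i+1}\big)\\
&\le\Big(\frac\pi4+O(\eta)\Big)\Sigma+\frac12\sum_{i=j}^Tz_i\xi_i .
\end{aligned}
$$
By (19), (20) and the Cauchy–Schwarz inequality,
$$G(x)\le\big(1+O(\eta)\big)\Big(\frac\pi{4\vartheta c}+\frac1{2\vartheta\sqrt{cK_j}}\Big)\|\xi\|^2.$$
Since $\pi/(4\vartheta c)<\mu$, this is at most $\mu\|\xi\|^2$ for small $\eta$ and large $j_0$. ∎
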